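# Phase transition and the fastest copycats in a voting model

Claude

*Autonomous unpublished manuscript*

## Abstract

In the voting model of Hisakado and Mori, a fraction $p$ of the voters copy the current voting rate and the others vote according to a fundamental value $q$. After $t$ votes, the mean square error of the voting rate is of order $1/t$, $\log t/t$ or $t^{2p-2}$ for $p<1/2$, $p=1/2$ or $p>1/2$. We determine how far these orders can be improved when copycats may use any nondecreasing function of the voting rate, depending on $t$ and $p$ but not on $q$. The error is taken in the worst case over a compact interval of values $q$ inside $(0,1)$. At $p=1/2$ we construct a rule with error $O(1/t)$, so the middle phase can be removed. For $1/2<p<1$ we construct a rule with error of order at most

$$\frac{t^{2p-2}}{(\log t)^4(\log\log t)^{2+2p}},$$

and we prove that every rule has error at least a constant multiple of this for infinitely many $t$. Thus no such rule moves the critical point or improves the exponent.

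## 1 Introduction

In a Keynesian beauty contest, entrants are rewarded for guessing the choice of the others [1]. It is then reasonable to imitate, and an early accident can be repeated by many later entrants, as in an information cascade [2]. Even when the crowd eventually finds the fundamental value, imitation may delay it.

Hisakado and Mori [3] described this delay with a model of independent and copycat voters. A copycat chooses a candidate with probability equal to that candidate's voting rate. They found three phases of convergence, with a critical point where half of the voters are copycats. Rigorous limit theorems for this linear rule are available through the correlated Bernoulli process [4] and the elephant random walk [5].

Other forms of copying have also been studied. Urns with a general response function go back to Hill, Lane and Sudderth [6]. Hisakado and Mori [7] considered tanh-type herders. Maulik, Roy and Sadhukhan [8] proved that, for a fixed smooth response, the slope at the limit point determines the phase. A steeper or flatter response changes the speed, but it also moves the limit away from the fundamental value. Xie et al. [9] accelerate a closely related rating model by giving more weight to recent votes, which requires a record of their order.

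In this paper, copycats see only the two vote counts, as in [3]. They remain copycats, in the sense that more votes for a candidate never make them less likely to choose that candidate. Otherwise their response is arbitrary and may change with time. We find the best order of convergence in this class for every $0<p<1$. We know of no earlier lower bound for the whole class, and of no earlier rule in it that improves the orders of [3] on an interval of fundamental values.

The lower bound compares an unlucky election with an ordinary election whose fundamental value is slightly different. The matching rules add a small travelling wave to the linear response. The use of a second-order effect of oscillations is borrowed from vibrational control [10], and the gradual change of the wave speed resembles chirped laser slowing of atoms [11]. No result from those subjects is needed.

Section 2 defines the model and states the results. Section 3 proves the lower bounds. Section 4 constructs the rules in the three cases, and Section 5 contains concluding remarks. Two lemmas are proved in the appendices.

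## 2 Model

There are two candidates, $C_0$ and $C_1$, and voting starts from $t_0\ge2$ fixed votes. When the total number of votes is $t$, let $S_t$ be the number for $C_1$, and let $Z_t=S_t/t$ be the voting rate. Fix $0<p<1$ and put $a=1-p$.

Each new voter is independent with probability $a$, and then chooses $C_1$ with probability $q$. Otherwise the voter is a copycat and chooses $C_1$ with probability $f_t(Z_t)$. Thus $S_{t+1}-S_t\in\{0,1\}$ and

$$\mathbb P_q(S_{t+1}=S_t+1\mid S_{t_0},\dots,S_t)=aq+pf_t(Z_t).\tag{1}$$

A *rule* is a sequence of nondecreasing functions $f_t:[0,1]\to[0,1]$. It may depend on $p$ and $t_0$, but not on $q$. No continuity is assumed. The model of [3] is the *linear rule* $f_t(z)=z$.

Fix a compact interval $J\subset(0,1)$ of positive length, and define

$$R_t=\sup_{q\in J}\mathbb E_q(Z_t-q)^2.$$

Any gain over the linear rule must come from the dependence on time. Indeed, suppose that $f_t=f$ and $R_t\to0$. Averaging (1) over time gives $q=aq+pf(q)$ at every continuity point of $f$ in $J$. By monotonicity, $f(z)=z$ in the interior of $J$.

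**Theorem 1.** *Let*

$$\rho_t=\begin{cases}t^{-1}&\text{if }0<p\le1/2,\\[2pt] t^{2p-2}(\log t)^{-4}(\log\log t)^{-2-2p}&\text{if }1/2<p<1.\end{cases}$$

*(i) There is $c(p,J)>0$ such that every rule satisfies $\limsup_{t\to\infty}R_t/\rho_t\ge c(p,J)$.*

*(ii) There is a rule, not depending on $J$, for which $R_t=O(\rho_t)$.*

For convergence in probability there is an exact criterion. Call $\varepsilon:[0,\infty)\to(0,\infty)$ *regular* if it is nonincreasing, tends to zero, and satisfies $\varepsilon(\tau+1)/\varepsilon(\tau)\to1$. In particular, $\varepsilon(\log t)=t^{-o(1)}$.

**Theorem 2.** *Let $1/2<p<1$ and let $\varepsilon$ be regular. There is a rule for which the laws of*

$$\frac{t^{1-p}(Z_t-q)}{\varepsilon(\log t)},\qquad t\ge t_0,\ q\in J,$$

*form a tight family if and only if*

$$\int^\infty\sqrt{\varepsilon(\tau)}\,d\tau=\infty.\tag{2}$$

*Under (2), the rule can be chosen so that this sequence is also almost surely bounded for each $q\in J$.*

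For example, $|Z_t-q|$ can be made of order $t^{p-1}/(\log t)^2$ in this sense, but not of order $t^{p-1}/(\log t)^{2.01}$.

Below, $c$ and $C$ are positive constants that may change from line to line. They never depend on $t$ or on $q\in J$. We use the maximal Azuma–Hoeffding inequality [12]: if a martingale starts at zero and its increments lie in predictable intervals of deterministic lengths $l_i$, then its maximum is at least $x$ with probability at most $\exp(-2x^2/\sum l_i^2)$.

## 3 Lower bounds

For $p\le1/2$, Theorem 1(i) is the usual statistical bound. The rate $Z_t$ is a function of at most $t$ independent Bernoulli($q$) variables and of randomness that does not depend on $q$. Le Cam's two-point method [13], with values of $q$ at distance of order $t^{-1/2}$, gives $R_t\ge c/t$.

For the rest of this section, $p>1/2$. The following lemma, proved in Appendix A, is the only place where the lower bound uses monotonicity. It says that an election cannot quickly fall below a value $q'$ if the rule is accurate when the fundamental value is $q'$.

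**Lemma 3.** *Let $N<N'\le2N$, $h=N'/N-1$, $r>0$, $d\ge0$ and $q'=q+d\le1$. Suppose that*

$$\mathbb P_{q'}(Z_N>q'+r)\le\tfrac14,\qquad \mathbb P_{q'}(Z_{N'}<q'-r)\le\tfrac14.$$

*Then, for every possible value $z\ge q+(1+ah)d+2r$ of $Z_N$,*

$$\mathbb P_q(Z_{N'}<q+d-r\mid Z_N=z)\le2e^{-r^2N/2}.$$

Iterating the lemma shows that an early accident persists for a long time. Write $J=[q_-,q_-+\ell]$.

**Proposition 4.** *Let $\varepsilon$ be regular, and suppose that a rule satisfies*

$$\mathbb P_q\big(|Z_t-q|>\varepsilon(\log t)\,t^{-a}\big)\le\tfrac14\quad\text{for all }q\in J\text{ and all large }t.\tag{3}$$

*Then the following holds for every sufficiently large integer $m$. If $T\ge m$ and*

$$22\int_{\log m-1}^{\log T}\sqrt{\varepsilon(\tau)}\,d\tau\le\sqrt{\ell m^a},\tag{4}$$

*then there is a deterministic $t\in[T,2T]$ such that*

$$\mathbb P_{q_-}\big(t^a(Z_t-q_-)\ge1\big)\ge\tfrac12(aq_-)^m.\tag{5}$$

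*Proof.* Put $T_0=m$ and $x_0=\ell m^a$. Writing $e_i=\varepsilon(\log T_i)$, define

$$T_{i+1}=T_i+\big\lceil T_i\sqrt{e_i/x_i}\,\big\rceil,\qquad x_{i+1}=x_i-7e_i,$$

and stop at the first $T_i\ge T$. Take $m$ so large that $x_0\ge4$, $e_0\le1/7$, and $\varepsilon(\log t)\ge1/t$ for all $t\ge m$.

We first check that $x_i\ge1$ throughout. As long as this holds, $T_i\sqrt{e_i/x_i}\ge1$, because $x_i\le m^a\le T_i$. Hence $h_i=T_{i+1}/T_i-1$ satisfies

$$\sqrt{e_i/x_i}\le h_i\le2\sqrt{e_i/x_i}\le1.$$

Using $\log(1+h_i)\ge h_i\log2$ and the monotonicity of $\varepsilon$, we obtain

$$\sqrt{x_i}-\sqrt{x_{i+1}}\le\frac{7e_i}{\sqrt{x_i}}\le7h_i\sqrt{e_i}\le11\int_{\log T_i-1}^{\log T_{i+1}-1}\sqrt{\varepsilon(\tau)}\,d\tau.$$

Summing and using (4) gives $\sqrt{x_{i+1}}\ge\sqrt{x_0}/2\ge1$. The last $T_i$ lies in $[T,2T]$.

Now let $q=q_-$. With probability at least $(aq)^m$, all new voters up to time $m$ are independent and choose $C_1$. For large $m$, this gives $Z_m\ge q+\ell=q+x_0T_0^{-a}$.

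Suppose that $Z_{T_i}\ge q+x_iT_i^{-a}$. Apply Lemma 3 with $N=T_i$, $N'=T_{i+1}$ and

$$r=e_iT_i^{-a},\qquad d=\frac{x_iT_i^{-a}-2r}{1+ah_i}.$$

Here $0\le d\le\ell$, so $q'\in J$ and (3) gives the hypotheses of the lemma. Since $(1+h)^a\ge1+ah-h^2/8$,

$$T_{i+1}^a(d-r)\ge x_i(1-h_i^2/8)-6e_i\ge x_{i+1}.$$

Thus $Z_{T_{i+1}}\ge q+x_{i+1}T_{i+1}^{-a}$, except with conditional probability at most $2\exp(-e_i^2T_i^{2p-1}/2)$. The sum of these probabilities is at most

$$\sum_{t\ge m}2\exp\big(-\varepsilon(\log t)^2t^{2p-1}/2\big),$$

which is below $1/2$ for large $m$ because $p>1/2$. This proves (5). ∎

*Necessity in Theorem 2.* Tightness gives (3) after $\varepsilon$ is multiplied by a constant. If the integral in (2) is finite, then one large $m$ satisfies (4) for all $T$. By (5), $t^a(Z_t-q_-)$ does not tend to zero in probability. This contradicts tightness, since $\varepsilon\to0$. ∎

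*Proof of Theorem 1(i).* Suppose that $R_t\le A^2\rho_t$ for all large $t$. Chebyshev's inequality gives (3) with $\varepsilon(\tau)=2A\tau^{-2}(\log\tau)^{-1-p}$ for large $\tau$. Choose $T$ by $\log T=(aq_-)^{-m}$. The integral in (4) is at most

$$\frac{2\sqrt{2A}}a(\log\log T)^{a/2}=\frac{2\sqrt{2A}}a\Big(m\log\frac1{aq_-}\Big)^{a/2}.$$

If $A$ is below a positive constant depending only on $p$ and $J$, then (4) holds for all large $m$. By (5),

$$R_t\ge\frac{t^{-2a}}{2\log T}\ge\frac{t^{2p-2}}{2\log t}$$

for arbitrarily large $t$. This contradicts $R_t\le A^2\rho_t$. ∎

## 4 Asymptotic cases

We first rescale the error. Define

$$s_{t_0}=1,\qquad s_{t+1}=\frac{t+p}{t+1}s_t,\qquad W_t=\frac{Z_t-q}{s_t}.$$

Then $s_t\asymp t^{-a}$ and $|W_{t_0}|\le1$. With $g_t(z)=f_t(z)-z$, equation (1) becomes

$$W_{t+1}-W_t=\frac{p\,g_t(Z_t)}{(t+1)s_{t+1}}+Y_{t+1}-Y_t.\tag{6}$$

Here $Y$ is a martingale with $Y_{t_0}=0$ and $|Y_{t+1}-Y_t|\le Ct^{-p}$. We call the first term on the right the *drift*.

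The linear rule has no drift, so it gives $R_t\le Ct^{-2a}\sum_{n\le t}n^{-2p}$. These are the three orders found in [3]. In particular, Theorem 1(ii) holds for $p<1/2$. From now on, $p\ge1/2$.

### 4.1 Travelling waves

Let $N_k$ be the first time with $s_t\le4^{-k}$, so that $N_k\asymp4^{k/a}$. *Round $k$* consists of the steps from time $N_k$ to time $N_{k+1}$. Put

$$U_k=|W_{N_k}|,\qquad \bar U_k=\max_{N_k\le t\le N_{k+1}}|W_t|.$$

For $2^{-i-1}<s_t\le2^{-i}$, consider the wave

$$G_t(z)=\frac ap\,\kappa\lambda\,2^is_ts_{t+1}\sin\frac{2^i(z-vs_t)}\lambda,\tag{7}$$

where $\kappa\le1/12$ is a small absolute constant fixed in Appendix B. Let $f_t(z)$ be $z+G_t(z)$ truncated to $[0,1]$. Since $|G_t'|\le\kappa$, the function $f_t$ is nondecreasing. It does not depend on $q$.

We say that round $k$ is a *squeeze $(b,\lambda)$* if it uses (7) with $v=b+4\pi\lambda$ for $i=2k$, and with $v=-(b+4\pi\lambda)$ for $i=2k+1$. We call $b$ its level and $\lambda$ its strength.

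**Lemma 5.** *There is an absolute constant $\delta\in(0,1)$ with the following property. Fix $K\ge1$. For a sufficiently large $C$, depending on $p,t_0,J,K$, put*

$$\zeta_k=C\Big(N_k^{1/2-p}+\max_{N_k\le t\le N_{k+1}}|Y_t-Y_{N_k}|\Big).$$

*Suppose that $q\in J$ and that round $k$ is a squeeze with $0<\lambda\le\delta b$ and $b\le K2^k$. Then:*

*(a) The absolute values of the drifts in the round sum to at most $\lambda$. In particular, $\bar U_k\le U_k+\lambda+\zeta_k$.*

*(b) If $U_k\le b/2$, then $\bar U_k\le U_k+\lambda^2/b+\zeta_k$.*

*(c) If $U_k\le b$, then $U_{k+1}\le b-\delta\lambda+\zeta_k$.*

The proof is in Appendices B and C. The Azuma–Hoeffding inequality gives

$$\mathbb P_q(\zeta_k>x)\le C\exp(-cx^2N_k^{2p-1}).\tag{8}$$

The lemma explains the square root in (2). A squeeze lowers an error of size $b$ by $\delta\lambda$, but disturbs a much smaller error by only $\lambda^2/b$. If the permitted disturbance is $\varepsilon$, we can take $\lambda$ of order $\sqrt{\varepsilon b}$. Then $\sqrt b$ falls by an amount of order $\sqrt\varepsilon$ in each round.

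In both constructions below, $\theta=\delta^2/12$.

### 4.2 The case $p>1/2$

Let $\varepsilon$ be regular and satisfy (2). *Cycle $k$* consists of rounds $2k$ and $2k+1$. Put $\varepsilon_k=\varepsilon(k\log16/a)$. Then $\sum\sqrt{\varepsilon_k}=\infty$, and $\varepsilon_k\sim\varepsilon(\log t)$ for $t$ in cycle $k$. Choose $k_0\ge1$ such that

$$\varepsilon_k\le\tfrac12,\qquad \varepsilon_{k+1}\ge(1-\theta^2)\varepsilon_k\qquad(k\ge k_0).$$

Before cycle $k_0$ we use the linear rule.

**The rule.** Let $M=1+8/\delta$ and $B_j=M^j$. Stage $j\ge0$ starts at cycle $k_j$ with level $b_{k_j}=B_j$. In cycle $k$, put

$$\lambda_k=\theta\sqrt{\varepsilon_kb_k},\qquad \mu_k=\delta\theta\varepsilon_k/3,\qquad b_k^+=b_k-\delta\lambda_k/2.$$

Round $2k$ is the squeeze $(b_k,\lambda_k)$. Round $2k+1$ is the squeeze $((1+2\theta^2)\varepsilon_k,\mu_k)$. If $b_k^+>\varepsilon_{k+1}$, the stage continues with $b_{k+1}=b_k^+$. Otherwise it ends, and $k_{j+1}=k+1$.

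This schedule is deterministic. We always have $b_k>\varepsilon_k$, so $\theta\varepsilon_k\le\lambda_k\le\theta b_k$ and $\mu_k\le\delta\lambda_k/3$. Also,

$$\tfrac14\delta\theta\sqrt{\varepsilon_k}\le\sqrt{b_k}-\sqrt{b_k^+}\le\tfrac12\delta\theta\sqrt{\varepsilon_k}.$$

The first inequality shows that every stage ends, and that

$$\sum_{k_j\le k<k_{j+1}}\sqrt{\varepsilon_k}\le\frac{4\sqrt{B_j}}{\delta\theta}.\tag{9}$$

The second gives $\sqrt{B_j}\le1+k_{j+1}-k_j\le k_{j+1}$. Hence

$$B_j\le Mk_j^2\quad\text{for all }j.\tag{10}$$

Lemma 5 therefore applies to all these squeezes, with an absolute constant $K$.

**A bound that always holds.** By Lemma 5(a), the total absolute drift in stage $j$ is at most $2\sum\lambda_k\le4B_j/\delta$, where the sum telescopes. Put $Y^*=\sup_t|Y_t|$. The choice of $M$ gives

$$|W_t|\le1+Y^*+B_j/2\qquad(t\le N_{2k_j}).\tag{11}$$

We also have

$$\mathbb P_q(Y^*>x)\le C\exp(-cx^{1/a}),\tag{12}$$

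with constants depending only on $p$ and $t_0$. To see this, take $n$ to be a small constant multiple of $x^{1/a}$. The increments up to time $n$ contribute at most $Cn^a\le x/2$. The remaining ones contribute more than $x/2$ with probability at most $2\exp(-cx^2n^{2p-1})$, and $2+(2p-1)/a=1/a$.

**Quiet cycles.** Call cycle $k$ *quiet* if $\zeta_{2k},\zeta_{2k+1}\le\theta^2\varepsilon_k$. In a quiet cycle,

$$U_{2k}\le b_k\quad\Longrightarrow\quad U_{2k+2}\le b_k^+.\tag{13}$$

Indeed, parts (c) and (a) of Lemma 5 give the bound $b_k-\delta\lambda_k+\mu_k+2\theta^2\varepsilon_k$, and $2\theta^2\varepsilon_k\le\delta\lambda_k/6$. In a quiet cycle we also have

$$U_{2k}\le\varepsilon_k\le b_k/2\quad\Longrightarrow\quad U_{2k+2}\le\varepsilon_{k+1}.\tag{14}$$

Here part (b) gives $\bar U_{2k}\le(1+2\theta^2)\varepsilon_k$. Since $\delta\mu_k=4\theta^2\varepsilon_k$, part (c) then gives $U_{2k+2}\le(1-\theta^2)\varepsilon_k$.

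Let $\mathcal E_j$ be the event that $Y^*\le B_j/2-1$ and all cycles $k\ge k_j$ are quiet. We claim that on $\mathcal E_j$,

$$|W_t|\le3\varepsilon_k\quad\text{throughout every cycle }k\ge k_{j+1}.\tag{15}$$

By (11), stage $j$ starts with $U_{2k_j}\le B_j$. By (13), $U_{2k}\le b_k$ in that stage and in all later ones, and each later stage starts with $U_{2k}\le\varepsilon_k$. Consider one of these later stages.

While $b_k\ge2\varepsilon_k$, (14) keeps $U_{2k}\le\varepsilon_k$. Within the cycle, $|W_t|\le(1+3\theta^2)\varepsilon_k+\mu_k\le3\varepsilon_k$.

Once $b_k<2\varepsilon_k$, we have $b_k^+\le(1-\delta\theta/4)b_k\le(1-\theta^2)b_k$. Thus $b_k<2\varepsilon_k$ for the rest of the stage, and Lemma 5(a) gives $|W_t|\le b_k+2\lambda_k\le3\varepsilon_k$. This proves (15).

Since $\varepsilon_k=e^{-o(k)}$, (8) bounds the probability that some cycle $k\ge k_j$ is not quiet by $C\exp(-e^{ck_j})$. Together with (10) and (12), this gives

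$$\mathbb P_q(\mathcal E_j^c)\le C\exp(-c_*B_j^{1/a}),\tag{16}$$

where $c_*>0$ depends only on $p$ and $t_0$.

*Sufficiency in Theorem 2.* The right side of (16) tends to zero uniformly in $q\in J$. Hence (15) gives both tightness and almost sure boundedness. ∎

*Proof of Theorem 1(ii) for $p>1/2$.* Take $\varepsilon(\tau)=A\tau^{-2}(\log\tau)^{-1-p}$ for $\tau\ge3$, and constant before that. Let $t$ be in cycle $k$, with $k_{j+1}\le k<k_{j+2}$ and $j$ large. Summing (9) over stages $0,\dots,j+1$ gives

$$c\sqrt A\,(\log k_{j+2})^{a/2}\le C\sqrt{B_j},$$

where $c$ and $C$ depend only on $p$. Thus $B_j^{1/a}\ge c'A^{1/a}\log k$. Choose $A$ so that $c_*c'A^{1/a}\ge20$. This choice does not involve $J$, and (16) becomes $\mathbb P_q(\mathcal E_j^c)\le Ck^{-20}$.

By (10)–(12), $\mathbb E_qW_t^4\le Ck^8$. The Cauchy–Schwarz inequality and (15) now give

$$\mathbb E_qW_t^2\le9\varepsilon_k^2+Ck^{-6}=O(\varepsilon_k^2).$$

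Therefore $R_t=O(t^{-2a}\varepsilon(\log t)^2)=O(\rho_t)$. ∎

### 4.3 The case $p=1/2$

We must show that $\mathbb E_qW_t^2$ can be kept bounded. The noise in (8) no longer decreases with $k$, so new large errors keep appearing. We therefore interleave descending levels on all scales.

**The rule.** Choose integers $Q\ge48/\delta$ and $D\ge2Q^2/(\delta\theta)$. For $j\ge0$, put

$$L_j=Q^{2j},\qquad \Lambda_j=\theta Q^j,\qquad \Pi_j=2^{j+1}DQ^j,$$

$$\beta_j(k)=L_{j+1}-(L_{j+1}-L_j)\{k/\Pi_j\},$$

where braces denote the fractional part. In each period of length $\Pi_j$, the level $\beta_j$ descends linearly from $L_{j+1}$ to $L_j$. In $2^{j+1}$ rounds it descends by at most $\delta\Lambda_j/2$.

The levels stay apart. Since $\Pi_{j+1}=2Q\Pi_j$, we have $1-\{k/\Pi_{j+1}\}\ge(1-\{k/\Pi_j\})/(2Q)$. Consequently,

$$\beta_{j+1}(k)\ge\tfrac Q2\,\beta_j(k)\ge2\beta_j(k).\tag{17}$$

Round $0$ uses the linear rule. Round $k\ge1$ has *scale $j$* if $k$ is an odd multiple of $2^j$, and it is then the squeeze

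$$\big(\beta_j(k)+\delta\Lambda_j/2,\ \Lambda_j\big).$$

Its level grows at most polynomially in $k$, and $\Lambda_j\le\delta L_j$. Thus Lemma 5 applies with an absolute constant $K$.

**One period.** Put $\eta_j=\delta\theta2^j/24$. We claim the following.

> Suppose that $k$ is a multiple of $\Pi_j$ and $U_k\le L_{j+1}$. As long as the rounds from $k$ on satisfy $\zeta\le\eta_j$, we have $|W_t|\le2L_{j+1}$, and $U\le L_j$ at each later multiple of $\Pi_j$.

Divide a period into blocks of $2^{j+1}$ rounds. Suppose that a block starts at round $k$ with $U_k\le\beta_j(k)$. Its middle round $k'=k+2^j$ is its only round of scale $j$. There are three other contributions to $|W|$ in the block.

- The first round is either round $0$ or has scale $i>j$. In the latter case, (17) allows us to use Lemma 5(b). Its contribution is at most $\Lambda_i^2/L_i=\theta^2\le\delta\Lambda_j/12$.
- For each $i<j$ there are $2^{j-i}$ rounds of scale $i$. By Lemma 5(a), they contribute at most $\sum_{i<j}2^{j-i}\Lambda_i\le4\Lambda_j/Q\le\delta\Lambda_j/12$.
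- All the noise terms together contribute at most $2^{j+1}\eta_j\le\delta\Lambda_j/12$.

Their sum is at most $\delta\Lambda_j/4$. Hence

$$U_{k'}\le\beta_j(k)+\delta\Lambda_j/4\le\beta_j(k')+\delta\Lambda_j/2,$$

and Lemma 5(c) applies in the middle round. At the end of the block,

$$U_{k+2^{j+1}}\le\beta_j(k')-\delta\Lambda_j/2+\delta\Lambda_j/4.$$

This is at most the value that the descending level has then reached. By induction over the blocks, the period ends with $U\le L_j$. Inside each block, $|W_t|\le L_{j+1}+2\Lambda_j\le2L_{j+1}$. The argument can be repeated in the next period, which proves the claim.

**All scales.** Fix a round $n$. Let $\mathcal A_j$ be the event that $\zeta_k\le\eta_j$ for all $k\ge0$ in $[n-2\Pi_{j+1},n]$. By (8),

$$\mathbb P_q(\mathcal A_j^c)\le C\Pi_{j+1}\exp(-c4^j).$$

Let $H_j$ be the statement that $U_k\le L_j$ for every multiple $k\ge0$ of $\Pi_j$ in $[n-2\Pi_j,n]$. It is true when $\Pi_j>n$, because $U_0\le1$.

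Suppose that $H_{j+1}$ and $\mathcal A_j$ hold. Start from the largest multiple of $\Pi_{j+1}$ not exceeding $\max(0,n-\Pi_{j+1})$. There $U\le L_{j+1}$, by $H_{j+1}$. Since $\Pi_{j+1}>2\Pi_j$, the claim gives both $H_j$ and $\bar U_n\le2L_{j+1}$. Downward induction on $j$ yields

$$\mathbb P_q(\bar U_n>2L_{j+1})\le\sum_{i\ge j}\mathbb P_q(\mathcal A_i^c)\le C\exp(-c4^j),$$

uniformly in $n$ and $q\in J$. As $L_j=Q^{2j}$, the second moments of $\bar U_n$ are bounded. Since $s_t^2\asymp1/t$, we get $R_t=O(1/t)$. This completes the proof of Theorem 1. ∎

## 5 Concluding remarks

The three phases of [3] respond differently to a change in the way of copying. Below the critical point, the linear rule already has the best order. At the critical point, its logarithmic loss can be removed. Above the critical point, the exponent $2p-2$ is common to the linear rule and the best rule, and the possible gain is the factor $(\log t)^4(\log\log t)^{2+2p}$. These gains come from rules that converge uniformly to the linear rule.

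For $p>1/2$, the lower bound concerns the worst value of $q$ in $J$ and infinitely many times. We make no claim about the best rule for a single closing time announced in advance. The constructed rules use the value of $p$, their constants are large, and they are not proposed as descriptions of human voters. The best constants, and the best order when the error is averaged over $q$, remain open.

## Appendix A

We prove Lemma 3. Run two independent elections with the same rule. The first, $S$, has fundamental value $q$ and starts at time $N$ from rate $z$. The second, $S'$, has fundamental value $q'$ and starts from the original initial votes.

Put $\Delta_t=S_t-S_t'$, and let $X_t$ be its martingale part, with $X_N=0$. The increments of $\Delta$ lie in $[-1,1]$. Hence the event $\mathcal B=\{\min_{N\le t\le N'}X_t\le-rN\}$ has probability at most $e^{-r^2N/2}$.

Whenever $\Delta_t\ge0$, monotonicity of $f_t$ shows that the conditional mean of the next increment is

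$$-ad+p\big(f_t(Z_t)-f_t(Z_t')\big)\ge-ad.$$

Let $\mathcal G=\{Z_N'\le q'+r,\ Z_{N'}'\ge q'-r\}$, which has probability at least $1/2$. On $\mathcal G$,

$$\Delta_N\ge ad(N'-N)+rN.$$

On $\mathcal G\setminus\mathcal B$, induction on $t$ therefore gives

$$\Delta_t\ge\Delta_N-ad(t-N)+X_t>0\qquad(N\le t\le N').$$

In particular, $Z_{N'}>q'-r$. Thus $\{Z_{N'}<q'-r\}\cap\mathcal G\subset\mathcal B$. The two events on the left are independent, so $\mathbb P(Z_{N'}<q'-r)\le2\mathbb P(\mathcal B)$. ∎

## Appendix B

We study the equation

$$y'(u)=\kappa\sin\big(\varphi+(1-u)y(u)\big),\qquad 0\le u\le\tfrac12,\tag{18}$$

with an arbitrary phase $\varphi$ and $\kappa\le1/12$. The map $y(0)\mapsto y(u)$ is increasing and 2-Lipschitz.

First, we have

$$|y(u)-y(0)|\le\min\Big(\frac\kappa2,\ \frac{3\kappa}{|y(0)|}\Big).\tag{19}$$

The first bound is immediate. For the second, let $\psi=\varphi+(1-u)y$. Then $\psi'=-y(0)+e(u)$ with $|e|\le3\kappa/2$. Hence

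$$\Big|y(0)\int_0^u\sin\psi\Big|=\Big|\int_0^u(e-\psi')\sin\psi\Big|\le\frac{3\kappa}4+2\le3,$$

which gives (19).

Next, let $y(0)=-\omega$ with $\omega=4\pi$, and put $\alpha=\varphi-\omega$. The solution is smooth in $(\kappa,\varphi)$ and periodic in $\varphi$. Thus

$$y=-\omega+\kappa y_1+\kappa^2y_2+O(\kappa^3)$$

uniformly in $\varphi$, where

$$y_1(u)=\frac{\cos\alpha-\cos(\alpha+\omega u)}\omega,\qquad y_2'(u)=(1-u)y_1(u)\cos(\alpha+\omega u).$$

We have $y_1(1/2)=0$. For $\nu\in\{\omega,2\omega\}$, integration by parts gives

$$\int_0^{1/2}(1-u)\cos(\gamma+\nu u)\,du=-\frac{\sin\gamma}{2\nu}.$$

It follows that

$$y_2(1/2)=-\frac1\omega\Big(\frac3{16}+\frac{\sin2\alpha}{8\omega}\Big)\le-\frac1{24\pi}.$$

Fix $\kappa$ small enough, and put $\delta=\kappa^2/200$. Then, for every $\varphi$,

$$y(0)=-4\pi\ \Rightarrow\ y(\tfrac12)\le-4\pi-2\delta,\qquad y(0)=4\pi\ \Rightarrow\ y(\tfrac12)\ge4\pi+2\delta.\tag{20}$$

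The second implication follows from the first by changing the signs of $y$ and $\varphi$.

Now put $w=v+\lambda y$. Define an *ideal squeeze* by running (18) first with $v=b+4\pi\lambda$ and then with $v=-(b+4\pi\lambda)$, with arbitrary phases. Assume that $\lambda\le\delta b$. By (19), each half moves $w$ by at most

$$\min\big(\kappa\lambda/2,\ 3\kappa\lambda^2/|w-v|\big),$$

where $w$ is the value at the start of that half. This has two consequences.

1. If initially $|w|\le b/2$, then $|w-v|\ge b/2$ at the start of both halves. The displacement is always at most $12\kappa\lambda^2/b\le\lambda^2/b$.

2. The ideal squeeze maps $[-b,b]$ into $[-b+\delta\lambda,\,b-\delta\lambda]$. By monotonicity, it suffices to check the endpoints. The first half sends $b$ into $[0,b-2\delta\lambda]$, by (20), and the second half adds at most $3\kappa\lambda^2/b\le\delta\lambda$. The first half moves $-b$ by at most $3\kappa\lambda^2/(2b)$. By (20) and the Lipschitz bound, its final value is at least $-b+2\delta\lambda-3\kappa\lambda^2/b\ge-b+\delta\lambda$.

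## Appendix C

We prove Lemma 5. In the half-round with index $i$, put $u_t=1-2^is_t$ and $\varphi=2^iq/\lambda$. Since $s_t-s_{t+1}=as_t/(t+1)$, formula (7) gives

$$\frac{p\,G_t(q+s_tw)}{(t+1)s_{t+1}}=\kappa\lambda\,(u_{t+1}-u_t)\sin\Big(\varphi+(1-u_t)\frac{w-v}\lambda\Big).\tag{21}$$

Truncation ensures that $|g_t|\le|G_t|$ on $[0,1]$. The increments $u_{t+1}-u_t$ sum to at most one in each half-round. The total absolute drift is therefore at most $2\kappa\lambda$, which proves (a).

For (b) and (c), we may assume that $k$ is large. The finitely many remaining rounds are covered by increasing $C$ in $\zeta_k$, because $|W_t|\le1/s_t$.

Assume that $U_k\le b$. Let $w_t$ solve (6) without the martingale term, that is,

$$w_{t+1}=w_t+\frac{p\,g_t(q+s_tw_t)}{(t+1)s_{t+1}},\qquad w_{N_k}=W_{N_k}.$$

Inductively, $|w_t|\le b+\lambda\le2b$. Hence $|s_tw_t|\le2K2^{-k}$, and also $|G_t|\le K2^{-k}$. For large $k$, uniformly in $q\in J$, the points $q+s_tw_t$ stay inside $(0,1)$ and no truncation occurs at them.

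By (21), $(w_t-v)/\lambda$ is then the Euler scheme for (18). Its steps are at most $1/N_k$, and its first and last times are within $1/N_k$ of $0$ and $1/2$. In the relevant region, the right side of (18) and its $y$-derivative are bounded by one, and its $u$-derivative is $O(b/\lambda)$. The standard error estimate for Euler's method shows that, throughout the round, $w_t$ is within

$$O(b/N_k)=O(N_k^{-1/2})=O(N_k^{1/2-p})$$

of an ideal squeeze. Here we used $b\le K2^k$ and $N_k\ge c16^k$.

It remains to restore the noise. The function $g_t$ is 1-Lipschitz, so the drift has Lipschitz constant at most

$$\frac{ps_t}{(t+1)s_{t+1}}=\frac p{t+p}\le\frac1t$$

as a function of $w$. Let $\xi$ be the maximum of $|Y_t-Y_{N_k}|$ in the round, and put

$$E_t=|W_t-w_t-(Y_t-Y_{N_k})|.$$

Then $E_{N_k}=0$ and $E_{t+1}+\xi\le(1+1/t)(E_t+\xi)$. Therefore

$$|W_t-w_t|\le\xi\,N_{k+1}/N_k\le C\xi.$$

Thus $W_t$ stays within $\zeta_k$ of an ideal squeeze. The two consequences at the end of Appendix B give (b) and (c). ∎
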